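# A short proof of corrected safety and tube guarantees for robust path-following

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained analysis of the tube-based path-following controller of Nunes, Gonçalves, Raffo, Torres and Pimenta. It uses one energy identity and one first-order comparison, and it imports no guidance, barrier or stability theorem. Their main theorem asserts safety and convergence with a tube radius $\delta_p$. Read pointwise in time, both assertions are false without further hypotheses, as two examples show, so we prove a corrected theorem. We keep their controller, disturbance bound and barrier initial conditions, and we consider well-defined solutions for paths that move uniformly slower than the reference speed. Their tube is attractive in their Lyapunov sense, and $\delta_p$ bounds the long-run root-mean-square path error if avoidance eventually ends. Ultimate convergence, and safety for small initial errors, hold with an explicitly enlarged radius. We also give conditions under which the original radius suffices.

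## I. Introduction

A robot that follows a path among moving obstacles must stay safe and close to the path despite disturbances. Nunes et al. [1] steer an undisturbed copy of the robot and hold the real robot near this copy by adaptive feedback. Their Theorem 1 makes two claims about a radius $\delta_p$ that does not depend on the size of the disturbance:

- (i) The robot is safe if the copy keeps an extra clearance greater than $\delta_p$.
- (ii) When no avoidance is needed, the robot converges to a tube of radius $\delta_p$ around the path.

This paper simplifies the analysis and corrects the statement. The claims as printed cannot be proved, since Section V gives a counterexample to each.

### A. Obstacle avoidance

The avoidance law of [1] imposes a second-order barrier inequality on the smooth distance of [2]. Its analysis separates three regimes of a blending weight and then cites barrier function theory and a lemma of [2]. We cover all regimes with one sign observation. We then factor the inequality into first-order ones, as Nguyen and Sreenath do for exponential barrier functions [3].

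### B. Guidance laws

The guidance field is due to Rezende, Gonçalves and Pimenta [4], whose convergence result is quoted in [1]. We derive the part that is needed from the orthogonality of the distance vector and the tangent.

### C. Control laws

Backstepping [5] is used twice in [1], with separate Lyapunov computations. We keep the Lyapunov functions of [1] and treat both loops with one identity. Nominal convergence comes out exponential, so no stability theorem for time-varying systems is required.

### D. Robustness

The adaptive loop descends from Zhang et al. [6]. The inequality used for its saturating term goes back to Polycarpou and Ioannou [7], and the convexity argument for its projection is classical [5].

In [1] it is shown that the sum of a tracking energy and an estimation energy decreases outside the tube, and it is inferred that the tracking error is confined to the tube. This inference fails, because the first energy can grow while the second falls. The usual remedy enlarges the bound by the largest possible estimation energy; see [8, Lemma 7], [9, Theorem 6] and, for safety, [10]. We use a variant that charges only the largest *decrease* of that energy.

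Mean-square bounds [11], the monotone-gain argument of Corollary 1(c) [12], and the bursting seen in Example 2 [13] are also classical ideas.

### E. Contributions

- A proof of the corrected theorem from two one-line facts, (1) and (2) below. It consists of Lemmas 1–3 and Theorem 1, and it relies on no cited result.
- Sufficient conditions for the pointwise claims of [1] to hold with the original constants (Corollary 1).
- Counterexamples showing that each claim needs a correction (Examples 1 and 2).

## II. Problem statement

The **practical system** and the **nominal system** in $\mathbb R^n$ are
$$\dot p=v,\quad \dot v=a+a_d,\qquad\qquad \dot{\bar p}=\bar v,\quad \dot{\bar v}=\bar a,$$
where $a_d$ is a disturbance. The target path $\mathcal C(t)$ has a parametrization $c(s,t)$, $s\in\mathbb R$. The obstacle set $\mathcal O(t)$ consists of points $o_1(t),\dots,o_N(t)$.

**Problem 1 (Path-following).** When obstacles do not interfere, bound $\operatorname{dist}(p,\mathcal C(t))$ for large $t$.

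**Problem 2 (Safety).** Given $\lambda>0$, ensure $\operatorname{dist}(p,\mathcal O(t))\ge\lambda$.

As in [1], all statements concern closed-loop solutions on $[0,\infty)$ along which the control laws are defined. Thus the $o_i$ are $C^2$, the maps $c$, $s_*$ and $\Phi$ below are $C^1$ near the nominal trajectory, and the vectors $T_{\mathcal C}$ and $Mg$ below do not vanish on it. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. All constant gains are positive.

We use two facts.

*Comparison.* For real constants $r$ and $L$,
$$\dot f\le r(f-L)\ \text{ on }[\tau,t]\quad\Longrightarrow\quad f(t)-L\le (f(\tau)-L)\,e^{r(t-\tau)},\tag{1}$$
because $e^{-r\sigma}(f(\sigma)-L)$ is nonincreasing in $\sigma$.

*Energy identity.* If $x\cdot\dot x=x\cdot y-q$ and $\dot y=-bx-b'y+u$, with $b,b'$ constant, then the cross terms cancel and
$$\frac{d}{dt}\,\frac{b\|x\|^2+\|y\|^2}{2}=-bq-b'\|y\|^2+y\cdot u.\tag{2}$$

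## III. Nominal control

### A. Path-following

Let $s_*(\bar p,t)$ be the parameter of the point of $\mathcal C(t)$ closest to $\bar p$. Put
$$D_{\mathcal C}=\bar p-c(s_*,t),\qquad d=\|D_{\mathcal C}\|,\qquad T_{\mathcal C}=\partial_sc(s_*,t),$$
and let $\Pi_T$ be the orthogonal projector onto $T_{\mathcal C}^\perp$. The guidance field is $\Phi=\eta\Phi_S+\Phi_T$, where
$$\Phi_S=-G(d)\frac{D_{\mathcal C}}{d}\pm\sqrt{1-G(d)^2}\,\frac{T_{\mathcal C}}{\|T_{\mathcal C}\|},\qquad \Phi_T=-\Pi_T\,\partial_tD_{\mathcal C}=\Pi_T\,(\partial_tc)(s_*,t).$$
Here $G(d)=\frac2\pi\arctan(k_Gd)$, and the first term of the unit vector $\Phi_S$ is zero when $d=0$. The scalar $\eta>0$ is determined by $\|\Phi\|=v_r$, the reference speed.

We read the condition $\|\Phi_T\|<v_r$ of [1] uniformly in time.

**Assumption 1 (Slow path).** Along the nominal trajectory, $\sup_t\|\Phi_T\|<v_r$.

With $z_v=\bar v-\Phi$, the path-following law is
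$$\bar a_\Phi=-k_pD_{\mathcal C}-k_vz_v+\dot\Phi.$$

**Lemma 1 (Nominal path-following).** *Under Assumption 1, if $\bar a=\bar a_\Phi$ from some time on, then $d$ and $z_v$ tend to zero exponentially.*

*Proof.* We have $\dot D_{\mathcal C}=\bar v-\partial_tc-\dot s_*T_{\mathcal C}$, and $D_{\mathcal C}\perp T_{\mathcal C}$ by the minimality of $s_*$. Hence
$$D_{\mathcal C}\cdot\dot D_{\mathcal C}=D_{\mathcal C}\cdot(\bar v-\Phi_T)=D_{\mathcal C}\cdot z_v-\eta G(d)d.$$
Since $\dot z_v=-k_pD_{\mathcal C}-k_vz_v$, identity (2) shows that $W_0=\frac12(k_pd^2+\|z_v\|^2)$ satisfies
$$\dot W_0=-k_p\eta G(d)d-k_v\|z_v\|^2\le0.$$
So $d$ is bounded, and therefore $G(d)$ is at least a positive constant times $d$. The triangle inequality gives $\eta\ge v_r-\|\Phi_T\|$, which is bounded away from zero. Thus $\dot W_0\le-\gamma W_0$ for some $\gamma>0$, and (1) applies. ∎

The nominal robot also travels along the path, since its tangential velocity is $\pm\eta+o(1)$.

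### B. Collision avoidance

For $h>0$ and a nominal clearance $\bar\lambda>\lambda$, let
$$B(\bar p,t)=\Big(\sum_{i=1}^N\big(\tfrac12\|\bar p-o_i(t)\|^2\big)^{-1/h}\Big)^{-h}-\frac{\bar\lambda^2}{2},\qquad g=\nabla_{\bar p}B.$$
Take $k_1>2\sqrt{k_2}$, and let $r_1<r_2<0$ be the roots of $r^2+k_1r+k_2$. The initial conditions are those of [1].

**Assumption 2 (Safe nominal start).** At $t=0$, $B\ge0$ and $\dot B\ge r_1B$.

Along the nominal system,
$$\ddot B+k_1\dot B+k_2B=E(\bar a),\qquad E(\bar a):=g\cdot\bar a+F_1(\bar p,\bar v,t),$$
where $F_1$ collects the terms without $\bar a$. The avoidance law is
$$\bar a_\Psi=-\frac{F_1}{\|g\|^2}\,g+\beta Mg,$$
with $M$ skew-symmetric. The scalar $\beta$ is chosen in [1] to produce circulation, and its value plays no role here. Since $g\cdot Mg=0$, we have $E(\bar a_\Psi)=0$.

### C. Combined strategy

Let $\operatorname{sat}$ denote truncation to $[0,1]$. The nominal law is
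$$\bar a=\Theta\bar a_\Phi+(1-\Theta)\bar a_\Psi,\qquad \Theta=\operatorname{sat}\big(k_E\,g\cdot(\bar a_\Phi-\bar a_\Psi)\big)=\operatorname{sat}\big(k_EE(\bar a_\Phi)\big).\tag{3}$$
We take the phrase "when it is safe" in [1] to mean $\Theta=1$, the regime to which its convergence argument applies.

**Lemma 2 (Nominal safety).** *Under Assumption 2, the law (3) gives $\operatorname{dist}(\bar p,\mathcal O(t))\ge\bar\lambda$ for all $t\ge0$.*

*Proof.* Since $E$ is affine, $E(\bar a)=\Theta E(\bar a_\Phi)$. This is nonnegative, because $\Theta=0$ whenever $E(\bar a_\Phi)<0$. So $\psi=\dot B-r_1B$ satisfies $\dot\psi\ge r_2\psi$. Applying (1) to $-\psi$ and then to $-B$ gives $\psi\ge0$ and $B\ge0$. Keeping only the $i$th term of the sum gives $B\le\frac12(\|\bar p-o_i\|^2-\bar\lambda^2)$ for each $i$. ∎

## IV. Robust adaptive control

### A. Step 1: the error system

Let $e_p=p-\bar p$, $e_v=\dot e_p+k_{\mathcal Fe}e_p$ and $a_e=a-\bar a$. The **error system** is
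$$\dot e_p=-k_{\mathcal Fe}e_p+e_v,\qquad \dot e_v=a_e+\chi_p,\qquad \chi_p:=a_d+k_{\mathcal Fe}\dot e_p.\tag{4}$$
The disturbance hypothesis is that of [1].

**Assumption 3 (Norm bounded disturbances).** Along the solution, $\|\chi_p\|\le\zeta_1+\zeta_2\|e_v\|$ for a constant vector $\zeta$ in $\Xi=\{\xi\in\mathbb R^2:\alpha(\xi)\le0\}$, where $\alpha$ is smooth and convex.

Let $F$ be a scalar function with $F(0)=0$ and $F(\pm\infty)=\pm1$, such as $\tanh$, for which $\kappa=\max_x(|x|-xF(x))$ exists. It acts on vectors componentwise. With $P=\operatorname{diag}(\rho_1,\rho_2)$ and $\varphi=(\|e_v\|,\|e_v\|^2)$, the adaptive law is
$$a_e=-k_{ep}e_p-k_{ev}e_v-\hat\zeta_1F(\hat\zeta_1e_v/\epsilon_p)-\hat\zeta_2e_v,\qquad \dot{\hat\zeta}=P(\varphi-\mu\nabla\alpha).\tag{5}$$
Here $\alpha$ and $\nabla\alpha$ are evaluated at $\hat\zeta$. The multiplier $\mu\ge0$ encodes the projection of [1]. It is zero if $\alpha<0$ or $\nabla\alpha\cdot P\varphi\le0$, and otherwise it equals $(\nabla\alpha\cdot P\varphi)/(\nabla\alpha\cdot P\nabla\alpha)$.

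### B. Step 2: the tube

Put $\nu=n\kappa\epsilon_p$. The tube of [1] is
$$\Delta_p=\{\|e_p\|\le\delta_p,\ \|e_v\|\le\delta_v\},\qquad \delta_p^2=\frac{\nu}{k_{ep}k_{\mathcal Fe}},\qquad \delta_v^2=\frac{\nu}{k_{ev}}.$$
With $\tilde\zeta=\zeta-\hat\zeta$, the tracking and estimation energies are
$$W=\tfrac12\big(k_{ep}\|e_p\|^2+\|e_v\|^2\big),\qquad U=\tfrac12\,\tilde\zeta\cdot P^{-1}\tilde\zeta.$$
Let $m=\min(k_{\mathcal Fe},k_{ev})$. Define the largest decrease of $U$ after time $\tau$, and the corrected radius, by
$$\omega(\tau)=\sup_{\tau\le\sigma\le t}\big(U(\sigma)-U(t)\big),\qquad R(\tau)=\sqrt{\frac{k_{\mathcal Fe}}{m}\,\delta_p^2+\frac{2\omega(\tau)}{k_{ep}}}.\tag{6}$$
Both are nonincreasing functions with values in $[0,\infty]$. Their limits are denoted by $\omega(\infty)$ and $R(\infty)$. Corollary 1 bounds $\omega$ in terms of the design data.

**Lemma 3 (Tube).** *Under Assumption 3, the law (5) gives*
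$$\dot W+\dot U\le\nu-k_{ep}k_{\mathcal Fe}\|e_p\|^2-k_{ev}\|e_v\|^2\tag{7}$$
*and, for $t\ge\tau\ge0$,*
$$W(t)\le\frac{k_{ep}}{2}R(\tau)^2+\Big(W(\tau)-\frac{\nu}{2m}\Big)e^{-2m(t-\tau)}.\tag{8}$$

*Proof.* Let $x=\hat\zeta_1e_v/\epsilon_p$ and $u=\chi_p-\hat\zeta_1F(x)-\hat\zeta_2e_v$. By the definition of $\kappa$,
$$\hat\zeta_1\|e_v\|\le\epsilon_p\sum_i|x_i|\le\hat\zeta_1\,e_v\cdot F(x)+\nu.$$
With Assumption 3, this gives
$$e_v\cdot u\le\nu+\tilde\zeta\cdot\varphi.\tag{9}$$
Convexity, together with $\alpha(\zeta)\le0$ and $\mu\,\alpha(\hat\zeta)\ge0$, gives
$$\dot U+\tilde\zeta\cdot\varphi=\mu\nabla\alpha\cdot\tilde\zeta\le\mu\big(\alpha(\zeta)-\alpha(\hat\zeta)\big)\le0.$$
Hence $e_v\cdot u+\dot U\le\nu$. Identity (2) for the pair $(e_p,e_v)$, with $q=k_{\mathcal Fe}\|e_p\|^2$, now yields (7).

For (8), assume $\omega(\tau)<\infty$ and fix $t$. On $[\tau,t]$, the function $f(\sigma)=W(\sigma)+U(\sigma)-U(t)$ satisfies $f\le W+\omega(\tau)$. By (7),
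$$\dot f\le\nu-2mW\le-2m(f-L),\qquad L:=\frac{\nu}{2m}+\omega(\tau)=\frac{k_{ep}}2R(\tau)^2.$$
Apply (1), noting that $f(t)=W(t)$ and $f(\tau)-L\le W(\tau)-\nu/(2m)$. ∎

**Theorem 1 (Controller).** *Let Assumptions 1–3 hold, and apply $a=\bar a+a_e$ from (3) and (5). Then $\Delta_p$ is attractive in the sense of [1], that is, $\dot W+\dot U<0$ outside $\Delta_p$. Moreover:*

*(i) If $\bar\lambda>\lambda+\delta_p$, the safety distance $\lambda$ is respected whenever the error lies in $\Delta_p$. It is respected at all times if $\bar\lambda\ge\lambda+R(0)$ and $W(0)\le\nu/(2m)$. The last inequality holds when the nominal system starts at the robot's state.*

*(ii) If $\Theta=1$ from some time on, then*
$$\limsup_{t\to\infty}\frac1t\int_0^t\operatorname{dist}(p(\sigma),\mathcal C(\sigma))^2\,d\sigma\le\delta_p^2,\qquad \limsup_{t\to\infty}\operatorname{dist}(p(t),\mathcal C(t))\le R(\infty).$$

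*Proof.* The right side of (7) is negative outside $\Delta_p$.

(i) Lemma 2 gives $\operatorname{dist}(p,\mathcal O)\ge\bar\lambda-\|e_p\|$. In $\Delta_p$ we have $\|e_p\|\le\delta_p$. If $W(0)\le\nu/(2m)$, then (8) gives $\|e_p\|\le R(0)$ at all times.

(ii) We have $\operatorname{dist}(p,\mathcal C)\le\|e_p\|+d$, and $d$ decays exponentially by Lemma 1. Integrating (7) and using $W+U\ge0$ gives $\int_0^t\|e_p\|^2\le\delta_p^2t+O(1)$. The first bound follows by the triangle inequality in $L^2(0,t)$. For the second, let $t\to\infty$ and then $\tau\to\infty$ in (8). ∎

## V. Results

The proof of Theorem 1 is complete. This section compares it with the statement printed in [1].

### A. Scenarios in which the original radius suffices

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(a) If $\Xi$ is bounded and $\hat\zeta(0)\in\Xi$, then $\omega(0)\le(\operatorname{diam}\Xi)^2/(2\min_i\rho_i)$. If also $k_{\mathcal Fe}\le k_{ev}$ and $W(0)\le\nu/(2m)$, then any clearance $\bar\lambda>\lambda+\delta_p$ ensures safety at all times, provided*
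$$\min_i\rho_i\ge\frac{(\operatorname{diam}\Xi)^2}{k_{ep}\big((\bar\lambda-\lambda)^2-\delta_p^2\big)}.$$

*(b) If $\hat\zeta$ converges and $k_{\mathcal Fe}\le k_{ev}$, then $R(\infty)=\delta_p$. If moreover $k_{\mathcal Fe}=k_{ev}$, then $(e_p,e_v)$ converges to $\Delta_p$.*

*(c) If the projection never acts ($\mu\equiv0$), then $\omega(0)\le\sum_i\max(\tilde\zeta_i(0),0)^2/(2\rho_i)$ and $(e_p,e_v)\to0$. In this case claim (ii) of [1] holds for all gains.*

*Proof.* (a) By (5), $\frac{d}{dt}\alpha(\hat\zeta)\le0$ whenever $\alpha(\hat\zeta)\ge0$. So $\hat\zeta$ stays in $\Xi$, and $0\le U\le(\operatorname{diam}\Xi)^2/(2\min_i\rho_i)$. The remaining hypotheses give $R(0)\le\bar\lambda-\lambda$.

(b) Here $U$ converges, so $\omega(\infty)=0$. Then (6) gives $R(\infty)=\delta_p$, and (8) gives $\limsup 2W\le\nu/m$. For equal gains, $\nu/m=k_{ep}\delta_p^2=\delta_v^2$.

(c) Each $\tilde\zeta_i$ is nonincreasing, so $\tilde\zeta_i^2$ can decrease only while $\tilde\zeta_i>0$. This bounds $\omega(0)$, and (8) shows that $W$ is bounded. By (9), there is a constant $K$ with
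$$\tfrac{d}{dt}\tfrac12\|e_v\|^2\le K-\hat\zeta_2\|e_v\|^2.$$
If $\hat\zeta_2\to\infty$, then (1) gives $e_v\to0$. Otherwise $\|e_v\|^2=\dot{\hat\zeta}_2/\rho_2$ is integrable and its derivative is bounded above, so again $e_v\to0$. The first equation of (4) then gives $e_p\to0$. ∎

### B. $\mathbb R^2$ scenarios in which it does not

Take $n=2$, $F=\tanh$, $v_r=k_E=1$, the path $c(s,t)=(s,0)$ followed to the right, and one obstacle $o_1=(-\bar\lambda,0)$. Along $\bar p(t)=(t,0)$ we have $\bar a_\Phi=0$ and $B=t^2/2+\bar\lambda t$, so $E(\bar a_\Phi)\ge1$. This is therefore a nominal solution with $\Theta\equiv1$, and it satisfies Assumptions 1 and 2.

In each example we prescribe $e_p$, compute $\hat\zeta$ and $a_e$ from (5), and set $a_d=\ddot e_p-a_e$. This produces a closed-loop solution, so only Assumption 3 needs checking.

**Example 1 (Claim (i) of [1] fails).** Let $\bar\lambda$, $\hat\zeta(0)$ and the gains in (5) be arbitrary, and let $\alpha\equiv-1$. Choose a smooth $e_p$ supported in $[1,3]$ with $e_p(2)=o_1-\bar p(2)$. Then $a_d$ and $\chi_p$ are continuous and vanish outside $[1,3]$. So Assumption 3 holds with $\zeta=(\max\|\chi_p\|,0)$.

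The robot starts with zero error and hits the obstacle at $t=2$, however large $\bar\lambda$ is. The same solution occurs when $\Xi$ is a sufficiently large disc.

**Example 2 (Claim (ii) of [1] fails).** Let $k_{\mathcal Fe}=k_{ep}=k_{ev}=\epsilon_p=1$ and $\rho_1=\rho_2=\rho$. Since $\kappa=\max_{x\ge0}2x/(1+e^{2x})\le1/e$, we have $\delta_p=\sqrt{2\kappa}<1$. For a period $\ell$, put
$$y(t)=\max\Big\{\tfrac1{20},\ 2e^{-\operatorname{dist}(t,\ell\mathbb Z)/2}\Big\},\qquad x(t)=\int_0^\infty e^{-\sigma}y(t-\sigma)\,d\sigma.$$
Then $\dot x=-x+y$ and $|\dot y|\le y/2$. The latter gives $e^{-\sigma/2}\le y(t-\sigma)/y(t)\le e^{\sigma/2}$, and hence $\frac23y\le x\le2y$. Prescribe $e_p=(0,x)$, so that $e_v=(0,y)$.

The ratio $\theta=\int_0^\ell y^2\big/\int_0^\ell y$ tends to $1/20$ as $\ell\to\infty$. Fix $\ell$ with $\theta\le1/12$, and let $\alpha(\xi)=\xi_1+\theta\xi_2-\frac12$. The update law has the solution
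$$\hat\zeta(t)=\Big(\frac{1-\theta}2,\frac12\Big)+\frac{\rho\,(\theta,-1)}{1+\theta^2}\int_0^t(\theta y-y^2),$$
which lies on the line $\alpha=0$. It is periodic by the choice of $\theta$, so it stays in $[0,1]^2$ for small $\rho$. Then $a_d$ is bounded, and
$$\|\chi_p\|=\big|\dot y+x+y+\hat\zeta_1\tanh(\hat\zeta_1y)+\hat\zeta_2y\big|\le6y.$$
Since $\alpha(0,6)\le0$, Assumption 3 holds with $\zeta=(0,6)$. Yet at every multiple of $\ell$,
$$\operatorname{dist}(p,\mathcal C)=x\ge\tfrac43>\delta_p.$$

The examples show that $\omega$ cannot be dropped from $R(0)$ or from $R(\infty)$, even when $k_{\mathcal Fe}=k_{ev}$. We do not claim that (6) is optimal. In particular, we have not shown that the factor $k_{\mathcal Fe}/m$ is needed when $k_{\mathcal Fe}>k_{ev}$.

## VI. Conclusion

One energy identity and one scalar comparison suffice to analyze the controller of [1]. Under Assumptions 1–3 they give nominal safety and attractivity of the original tube in the Lyapunov sense. Once avoidance ends, they also give exponential nominal convergence and a mean-square bound with the original radius. The pointwise claims of [1] are false in general. They hold with the radius (6) under the conditions of Theorem 1, and with $\delta_p$ itself in the cases listed in Corollary 1.
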